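\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Optimal Recursive Sampling Algorithms for the Repeatedly Nested Threshold Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the repeatedly nested threshold problem: estimating from a simulator an expected payoff that depends on whether a second expected payoff is positive, which depends on whether a third one is positive, and so on through $D$ thresholds. Existing near-optimal methods either need continuous links between the levels or handle one threshold. Under a margin condition, we determine the minimax cost at every fixed depth, including its constant. Root mean squared error $\eps$ takes
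\[
(1+o(1))\,\frac{\sigma^2}{\eps^2}\left(\frac{(\gamma\alpha M\log(1/\eps))^D}{D!}\right)^2
\]
simulator calls in expectation. Here $\sigma^2$ bounds the innermost variance, $2\alpha$ bounds the jump at a threshold, $M$ is the margin constant, and $\gamma=1.3069\ldots$ is Davis's constant. The lower bound covers all adaptive algorithms. We also show that the cost is bounded independently of the depth if and only if $2\alpha M<1$. It is then polynomial in $1/\eps$, with an exponent that is strictly larger than $2$ and equals $2+(2\gamma+o(1))\alpha M$ as $\alpha\to0$.
\end{abstract}

\section{Introduction}

A nested expectation is an average of a function of another average. Such quantities arise in probabilistic programs that reason about other agents \cite{SG14,Rain18}, in game solving with a simulator \cite{KMS00}, in risk measurement \cite{GJ10}, and in statistical model checking \cite{YS06}. The cost of reaching accuracy $\eps$ depends on the \emph{link}, the function that joins one average to the next:
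\begin{itemize}
\item Smooth links cost $O(\eps^{-2})$ at any fixed depth \cite{SW23};
\item Lipschitz links cost $O(\eps^{-2-\delta})$ at any fixed depth, for every $\delta>0$ \cite{SW23};
\item One threshold link costs $O(\eps^{-2}\log^2(1/\eps))$ \cite{GH19}.
\end{itemize}

Our subject is threshold links at arbitrary depth. They appear whenever an inner expectation is used to make a decision. The problem is as follows.

Fix $\sigma,\alpha\in(0,1]$ and $M\ge1$. A \emph{node} of depth $0$, or leaf, is a distribution of a payoff $R\in[-1,1]$ with variance at most $\sigma^2$. Its value is $\theta=\E R$. A node $s$ of depth $d\ge1$ is a distribution of a triple $(R,V,s')$, where $|R|\le1$, $|V|\le\alpha$, and the \emph{child} $s'$ is a node of depth $d-1$. Its value is
\begin{equation}\label{eq:value}
\theta(s)=\E\big[R+V\sign\theta(s')\big].
\end{equation}
Every node of positive depth must satisfy the margin condition
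\begin{equation}\label{eq:margin}
\bP\big(|\theta(s')|\le x\big)\le Mx\qquad\text{for all }x>0.
\end{equation}
A \emph{call} at a node returns an independent draw from it, with the child given as an opaque handle. An algorithm starts with a root of depth $D$. It may call any node it holds, in any order, and must estimate the value of the root. It knows $D,\sigma,\alpha,M$ and nothing else about the instance.

One may read \eqref{eq:value} as a chain of agents. Each acts when its expected gain is positive, and its action changes the gain of the preceding agent by $2V$. Taking $R=0$ and $V=1$ above the leaves gives \emph{nested probabilities}, $\theta(s)=2\bP(\theta(s')>0)-1$. Some condition like \eqref{eq:margin} is necessary, since no finite budget determines the sign of an arbitrarily small value.

The adaptive multilevel method of Giles and Haji-Ali \cite{GH19} treats $D=1$. As far as we know, two questions about deeper nesting have remained open:
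\begin{itemize}
\item What does each further threshold cost? Plain nested averaging pays a factor of about $\eps^{-2}$ per level. The methods that avoid this factor at every depth rely on continuity of the link.
\item Can the cost be bounded independently of the depth, and if so, does the Monte Carlo exponent $2$ survive?
\end{itemize}

We answer both. We give a Recursive Self-normalized Thresholding (RST) algorithm, which samples a child until its empirical mean is $\gamma$ empirical standard errors away from zero and weights the outcome by the square root of the stopping time. We then prove a matching lower bound. Table~\ref{tab:summary} lists the results.

\begin{table}[t]
\caption{Expected number of calls for root mean squared error $\eps$. The last four rows describe the minimax cost.}\label{tab:summary}
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
\hline
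 & Depth & Number of calls\\
\hline\hline
Plain nested averaging & fixed $D$ & $\tilde O(\eps^{-2D-2})$\\
Adaptive multilevel \cite{GH19} & $D=1$ & $O(\eps^{-2}\log^2(1/\eps))$\\
\hline
Theorems \ref{thm:upper} and \ref{thm:lower} & fixed $D$ & $(1+o(1))\,\sigma^2\eps^{-2}(\gamma\alpha M\log(1/\eps))^{2D}/(D!)^2$\\
Theorem \ref{thm:dichotomy} & all $D$, $2\alpha M<1$ & $\eps^{-O(1)}$\\
Theorem \ref{thm:dichotomy} & all $D$, $2\alpha M\ge1$ & unbounded in $D$\\
Theorem \ref{thm:exponent} & all $D$, $\alpha\to0$ & $\eps^{-2-(2\gamma+o(1))\alpha M}$\\
\hline
\end{tabular}
\end{center}
\end{table}

The main contributions are two recursions with the same leading coefficient.
\begin{itemize}
\item The first turns estimators for the children into an estimator for the parent. It loses nothing in the leading constant, although the children's estimators are biased, are not Gaussian, and have unknown variances.
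\item The second turns hard families of children into a hard family of parents. The new family has a nearly Gaussian likelihood on every transcript, so the sharp constant can be used again at the next level.
\end{itemize}

\paragraph{Notations and definitions}
\begin{itemize}
\item $N_D(\eps)$: the infimum of the worst-case expected number of calls, over algorithms with root mean squared error at most $\eps$ on every root of depth $D$. We put $N_\infty(\eps)=\sup_D N_D(\eps)$.
\item $F(z)=\int_0^z e^{y^2/2}\,dy$ and $a(z)=e^{z^2/2}-zF(z)$. The function $a$ is even, with $a(0)=1$ and $a'=-F$.
\item $\gamma=1.3069\ldots$: the unique positive zero of $a$. With $F_\gamma=F(\gamma)$, we have $e^{\gamma^2/2}=\gamma F_\gamma$ and $\gamma<F_\gamma$.
\item $\psi(z)=F(z)/F_\gamma$ for $|z|\le\gamma$, and $\psi(z)=\sign z$ otherwise.
\item $\zeta$: a standard normal variable, with density $\varphi$. We write $y_+=\max(y,0)$. Logarithms are natural.
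\end{itemize}

\paragraph{Organization}
Section 2 reviews earlier work, Section 3 gives the algorithms and theorems, and Section 4 concludes. The supplementary material contains the proofs.

\section{Related Works}

Rainforth et al.\ \cite{Rain18} analyze plain nested averaging at arbitrary depth. Syed and Wang \cite{SW23} obtain optimal rates for smooth links, and nearly optimal rates in mean absolute error for Lipschitz links. Haji-Ali and Spence \cite{HS23} also nest multilevel estimators inside one another. Beck et al.\ \cite{BJKK23} use a recursion over accuracies to solve Bellman equations at polynomial cost. These recursions use the fact that a small inner error changes every summand only slightly, which fails at a threshold.

For one threshold, Gordy and Juneja \cite{GJ10} obtain cost $O(\eps^{-3})$, and Broadie et al.\ \cite{BDM11} reduce it to about $\eps^{-5/2}$ by sequential sampling. Giles and Haji-Ali \cite{GH19} reach $O(\eps^{-2}\log^2(1/\eps))$, and Haji-Ali et al.\ \cite{HST22} extend their method to one threshold applied to a general hierarchy of approximations. Lee and Valiant \cite{LV21} give tight bounds for coins whose biases are separated from the threshold. Wang et al.\ \cite{WLY26} give minimax rates for one threshold with Bernoulli trials, in terms of the probability mass near it. Our case $D=1$ overlaps with this line of work, and our concern is what happens beyond it.

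We use several known ideas. Telescoping over accuracies and randomizing the level come from multilevel Monte Carlo \cite{Giles08,RG15}, and our screening step is the classical Russian roulette. Allocating samples by the standardized distance to a threshold appears in \cite{BDM11,GH19} and in thresholding bandits \cite{LGC16}, where Zhong et al.\ \cite{ZHL17} standardize by the empirical variance. Lee and Valiant \cite{LV21} weight a random walk by where it stops, and they reduce adaptive lower bounds to single coins. Exit from a square root boundary was studied by Breiman \cite{Bre67}. The constant $\gamma$ is due to Davis \cite{Dav76}, and it appears with the functions $a$ and $\psi$ in prediction with two experts \cite{HLPR20}. Perturbations at several scales around one point are used in \cite{Curv26} for a one-level lower bound with continuous links.

\section{Algorithms and Results}

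To describe RST we divide all payoffs by $\sigma$. This replaces $(\alpha,M,\eps)$ by $(\alpha/\sigma,\sigma M,\eps/\sigma)$ and leaves $\alpha M$ unchanged. The leaves then have variance at most $1$, and $|R|$ and $\alpha$ are at most $b=1/\sigma$. The theorems are stated in the original units.

The algorithm has two main parameters: a power $r$ of $4$ and an integer $\Lambda\ge2r$. Put $\rho=r^2$ and $A=\sqrt{\log r}$, and assume $A\ge2b$. Let $h_0$ be the largest power of $1/r$ with $\Lambda h_0\le1/(2b)$, and let $h_j=r^{-j}h_0$.

A \emph{level-$j$ sampler} for depth $d$ is a routine whose output $Y$ satisfies, at every node $s$ of depth $d$,
\begin{equation}\label{eq:sampler}
|\E Y-\theta(s)|\le h_j,\qquad \operatorname{Var}Y\le1,\qquad \log\E e^{\lambda(Y-\E Y)}\le\lambda^2\ \text{ for }|\lambda|\le\Lambda h_j.
\end{equation}
Its \emph{cost} is its worst-case expected number of calls. At a leaf, one call is a sampler of every level, since $e^y\le1+y+y^2$ for $|y|\le1$.

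A \emph{level-$j$ draw} is the output of a level-$j$ sampler plus independent $\mathcal N(0,1/r)$ noise. For independent draws $y_1,y_2,\dots$ at a node $s$, define
\[
Z_t=\frac{y_1+\dots+y_t}{\sqrt{y_1^2+\dots+y_t^2}},\qquad P_j(s)=\E\,\psi\big(Z_{h_j^{-2}}\big).
\]
Thus $P_j(s)$ is $\sign\theta(s)$ blurred at scale $h_j$. Algorithm~\ref{alg:frame} builds a sampler for a parent from variables $G_i$ whose mean, given the child, is $P_i(s')-P_{i-1}(s')$.

\begin{algorithm}[H]
\caption{A level-$j$ sampler at a node $s$ of positive depth}\label{alg:frame}
\begin{algorithmic}[1]
\REQUIRE a last level $J$ and rates $n_{-1},n_0,\dots,n_J$, specified in \eqref{eq:rates}
\STATE For a fresh call $(R,V,s')$ at $s$, define $X_{-1}=R$, $X_0=V\psi(Z_{h_0^{-2}})$ with level-$0$ draws at $s'$, and $X_i=VG_i$ with $G_i$ computed at $s'$ for $i\ge1$
\FOR{$i=-1,0,\dots,J$}
\STATE Generate a Poisson($n_i$) number of independent copies of $X_i$
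\STATE Clip each copy to $[-n_i/(\Lambda h_j),\,n_i/(\Lambda h_j)]$, and let $Y_i$ be their sum divided by $n_i$
\ENDFOR
\STATE Return $Y=\sum_i Y_i$
\end{algorithmic}
\end{algorithm}

\paragraph{The adaptive multilevel algorithm}
For comparison, we recall the guarantee for one threshold. Our proofs do not use it.

\begin{theorem}[Giles and Haji-Ali \cite{GH19}]
Let $D=1$. Suppose that the ratio of a leaf's absolute mean to its standard deviation has a bounded density near zero, and that the standardized leaf payoffs have uniformly bounded moments of some order $q>2$. Then $\bP(\theta(s')\ge0)$ can be estimated with root mean squared error $\eps$ using $O(\eps^{-2}\log^2(1/\eps))$ calls in expectation.
\end{theorem}

\subsection{Recursive Self-normalized Thresholding (RST)}

Algorithm~\ref{alg:level} defines $G_j$. Its main term is $B$. The weight $W$ discards most children that are far from the threshold, without causing bias. The term $S$ accounts for the change of sampler between levels. The term $H$ makes the mean exact for non-Gaussian draws. The RST algorithm applies Algorithms~\ref{alg:frame} and~\ref{alg:level} recursively and averages independent outputs of a sampler at the root.

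\begin{algorithm}[H]
\caption{The variable $G_j$ at a child $s'$, for $j\ge1$}\label{alg:level}
\begin{algorithmic}[1]
\STATE Set $m=h_{j-1}^{-2}$ and $W=1$
\FOR{$i=\log_{16}m,\dots,1,0$}
\STATE Average $16^{-i}m$ fresh level-$j$ draws; raise a flag if the average exceeds $A8^ih_{j-1}$ in modulus
\STATE On a flag, with probability $31/32$ set $W=0$ and return $0$; with probability $1/32$ multiply $W$ by $32$
\ENDFOR
\STATE Take $m$ fresh level-$j$ draws and toss a coin $\chi\in\{0,1\}$ with $\bP(\chi=1)=a(Z_m)_+$
\STATE If $\chi=1$, keep drawing until $\tau=\min\{t\ge m:|Z_t|\ge\gamma\}$, or until $t=\rho m$ if that comes first. Set
\[
B=\chi\,\frac{\gamma}{F_\gamma}\sqrt{\frac{\tau}{m}}\,\sign(Z_\tau)\,\one\{\tau\le\rho m\}
\]
\STATE Compute $Z'_m$ from $m$ fresh level-$(j-1)$ draws and set $S=\psi(Z_m)-\psi(Z_m')$
\STATE Toss a coin $\iota$ with $\bP(\iota=1)=1/\rho$. If $\iota=1$, take $\rho m$ fresh level-$j$ draws. Let $H$ be the average of $\psi(Z_{\rho m})-\psi(Z_m)-B$ recomputed on $\Lambda$ independent random orderings of these draws, each with its own coin $\chi$
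\STATE Return $G_j=W(B+S+\rho\iota H)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $D\ge1$, $\sigma,\alpha,M$ and $\eta>0$. The parameters of RST can be chosen so that, for all sufficiently small $\eps$, it has root mean squared error at most $\eps$ and its expected number of calls is at most
\[
(1+\eta)\,\frac{\sigma^2}{\eps^2}\left(\frac{(\gamma\alpha M\log(1/\eps))^D}{D!}\right)^2 .
\]
\end{theorem}

The bound can be read as follows.
\begin{itemize}
\item Each threshold costs a factor of order $\log^2(1/\eps)$. Children at every distance from zero between $\eps$ and $1$ matter, and there are about $\log(1/\eps)$ such scales.
\item A child at distance $h$ from zero has to be estimated only to accuracy about $h$. Its own children therefore matter only at scales above $h$. The scales along a path are ordered, which produces the factorial.
\end{itemize}
RST handles one child at a time and never returns to it. The next theorem shows that no other use of adaptivity improves even the constant.

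\begin{theorem}\label{thm:lower}
Fix $D\ge1$ and $\sigma,\alpha,M$. As $\eps\to0$,
\[
N_D(\eps)\ge(1-o(1))\,\frac{\sigma^2}{\eps^2}\left(\frac{(\gamma\alpha M\log(1/\eps))^D}{D!}\right)^2 .
\]
For $\alpha=1$ this holds already for nested probabilities.
\end{theorem}

\subsection{Bounds Independent of the Depth}

If the value of every child moves by at most $x$, the value of the parent moves by at most $2\alpha Mx$. This factor decides whether the depth matters.

\begin{theorem}\label{thm:dichotomy}
\begin{enumerate}
\item[(i)] If $2\alpha M<1$, there are $C,p<\infty$, depending only on $\alpha$ and $M$, such that $N_\infty(\eps)\le C\eps^{-p}$ for all $\eps\in(0,1)$.
\item[(ii)] If $2\alpha M\ge1$, $D\ge1$ and $\eps\le\min\{\sigma/16,1/(8M)\}$, then
\[
N_D(\eps)\ge\max\left\{\frac{7D}{8},\ \frac{\sigma^2(2\alpha M)^{2D}}{128\,\eps^2}\right\}.
\]
In particular, $N_\infty(\eps)=\infty$.
\end{enumerate}
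\end{theorem}

Cutting the tree at depth $O(\log(1/\eps))$ and using plain nested averaging would give only $\eps^{-O(\log(1/\eps))}$ in part (i). The polynomial bound comes from refining only those children whose sign is still in doubt. Our last theorem concerns the degree of the polynomial.

\begin{theorem}\label{thm:exponent}
Let $p_-$ and $p_+$ be the lower and upper limits of $\log N_\infty(\eps)/\log(1/\eps)$ as $\eps\to0$. Then $p_->2$ for all $\sigma,\alpha,M$. For fixed $\sigma$ and $M$, both $p_-$ and $p_+$ equal
\[
2+(2\gamma+o(1))\,\alpha M\qquad\text{as }\alpha\to0.
\]
The upper bound is attained by RST.
\end{theorem}

This is the exponent suggested by summing the fixed-depth factors, since $\sum_D(\gamma\alpha M\log(1/\eps))^D/D!=\eps^{-\gamma\alpha M}$.

\section{Conclusion and Future Work}

We have determined the minimax cost of the repeatedly nested threshold problem, with its constant, at every fixed depth. We have also located the exact point at which a bound independent of the depth becomes possible, and found its exponent to first order in the size of the jumps.

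Three limitations remain. We do not know the exact exponent for a given $\alpha$ with $2\alpha M<1$. The optimality of RST is asymptotic: the parameters $r$ and $\Lambda$ in our proof are large, and we make no claim about its practical performance. Finally, RST needs to know $M$ and $\sigma$. It would also be useful to extend the results to nested quantiles, where the thresholds themselves must be estimated.

\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

We first analyze RST. Proposition~\ref{prop:level} treats one level, and Proposition~\ref{prop:step} passes from children to parent. They give Theorem~\ref{thm:upper} and the upper bound in Theorem~\ref{thm:exponent}. We then prove Theorem~\ref{thm:dichotomy}, and finish with the lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:exponent}.

\paragraph{Analysis of RST: Theorem \ref{thm:upper} and Theorem \ref{thm:exponent}}
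We work in the rescaled units of Section 3. Through Proposition~\ref{prop:step}, the letter $C$ denotes absolute constants. In Algorithm~\ref{alg:level} we regard $B,S,H,\iota$ as defined even when they are not computed. Given the child, $W$, $(B,S)$, $H$ and $\iota$ are independent. Put
\[
L=\chi\min(\tau,\rho m)/m,\qquad \Delta=\psi(Z_{\rho m})-\psi(Z_m),
\]
and note that
\begin{equation}\label{eq:BL}
B^2\le(\gamma/F_\gamma)^2L\le\rho .
\end{equation}

We begin with the Brownian version of these variables. Under $\bP_u$, let $(X_t)$ be Brownian motion from $0$ with drift $u$. Put $Z_t=X_t/\sqrt t$, and define $\chi,\tau,B,L,\Delta$ as above, in continuous time and with $m=1$. Let
\[
w(u)=\min\big\{2r,\ \bP(|\gamma+\zeta|\ge|u|)/|u|\big\},\qquad w(0)=2r.
\]
This function is nonincreasing in $|u|$, and $\int_0^\infty w\le\log r+C$.

\begin{lemma}\label{lem:brownian}
For every $u$, we have $\E_uB=\E_u\Delta$ and $\E_uL\le F_\gamma w(u)$.
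\end{lemma}
\begin{proof}
Under $\bP_0$, the process $U_t=Z_{e^t}$ is a stationary, reversible Ornstein--Uhlenbeck process with generator $\frac12(\partial_z^2-z\partial_z)$. Since $a''-za'=-a$, the process $e^{t/2}a(U_t)$ stopped at the exit from $(-\gamma,\gamma)$ is a martingale, and it vanishes on the boundary. Let $E_t$ be the event that $|U|<\gamma$ on $[0,t]$. Reversibility and $(F\varphi)'=a\varphi$ give
\[
\bP_0(\chi=1,\tau>e^t)=\E_0[a(U_0);E_t]=\E_0[a(U_t);E_t]=e^{-t/2}\int_{-\gamma}^{\gamma}a\varphi=2F_\gamma\varphi(\gamma)e^{-t/2}.
\]
By symmetry, both sides of exit are equally likely given $\tau$. The likelihood ratio of $\bP_u$ at time $\tau$ is $\exp(uX_\tau-u^2\tau/2)$, and $\tau$ is almost surely finite for every $u$. Hence
\begin{equation}\label{eq:exit}
\bP_u\big(\chi=1,\ \sqrt\tau\in dy,\ Z_\tau=\pm\gamma\big)=F_\gamma\,y^{-2}\varphi(\gamma\mp uy)\,dy,\qquad y>1.
\end{equation}

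Let $\Psi(z)=\E\psi(z+\zeta)$. Then $\Psi'(z)=F_\gamma^{-1}\varphi(z)\int_{-\gamma}^\gamma e^{yz}\,dy$. Since $e^{\gamma^2/2}=\gamma F_\gamma$, this gives $z\Psi'(z)=\gamma[\varphi(\gamma-z)-\varphi(\gamma+z)]$. By \eqref{eq:exit},
\[
\E_uB=\gamma\int_1^r\frac{\varphi(\gamma-uy)-\varphi(\gamma+uy)}{y}\,dy=\Psi(ur)-\Psi(u)=\E_u\Delta .
\]
Also,
\[
\E_uL=F_\gamma\int_1^\infty\min(1,r^2/y^2)\,[\varphi(\gamma-uy)+\varphi(\gamma+uy)]\,dy .
\]
Bounding the bracket by $1$ gives $2rF_\gamma$. Bounding the minimum by $1$ gives $F_\gamma\bP(|\gamma+\zeta|\ge|u|)/|u|$.
\end{proof}

Next we transfer these facts to the actual draws.

\begin{lemma}\label{lem:draws}
Suppose the level-$j$ draws at a node have mean $\mu$ and standard deviation $\nu$.
\begin{enumerate}
\item[(a)] If $\mu\ne0$ and $t\ge(rh_j)^{-2}$, then $\bP(\sign(\mu)Z_t\le\gamma)\le C(|\mu|\sqrt t)^{-6}$.
\item[(b)] Let $j\ge1$ and $u=\mu\sqrt m/\nu$. For fixed $r$, as $\Lambda\to\infty$, we have $\E L-\E_uL\to0$ and $\E H^2\to0$. The convergence is uniform over $j$ and over all samplers with $u$ in a given bounded set.
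\end{enumerate}
\end{lemma}
\begin{proof}
Write $y_i=\mu+\xi_i$. We have $1/r\le\nu^2\le1+1/r$, and $\log\E e^{\lambda\xi_i}\le2\lambda^2$ for $|\lambda|\le\Lambda h_j$.

(a) Taking $\lambda=\pm t^{-1/2}$ gives $\E(\sum_{i\le t}\xi_i)^6\le Ct^3$. The same bound holds when the $\xi_i$ are multiplied by independent random signs. Jensen's inequality over these signs gives $\E(\sum_{i\le t}\xi_i^2)^3\le Ct^3$. Assume $\mu>0$. If $Z_t\le\gamma$, then $t\mu+\sum\xi_i\le\gamma\mu\sqrt t+\gamma(\sum\xi_i^2)^{1/2}$. As $t\ge16>4\gamma^2$, this implies
\[
t\mu/2\le\Big|\sum\xi_i\Big|+\gamma\Big(\sum\xi_i^2\Big)^{1/2}.
\]
Markov's inequality finishes this part.

(b) The quantity $\E_uL$ is continuous in $u$, so it suffices to consider a sequence with $\Lambda\to\infty$ along which $u$ converges. Then $m\ge h_0^{-2}\to\infty$. With $\lambda=\Lambda h_j\le1/2$, we have $\lambda^4\E\xi_i^4/24\le\E\cosh(\lambda\xi_i)-1\le4\lambda^2$. Therefore
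\[
\E\xi_i^4\le96\rho m/\Lambda^2=o(m).
\]
This is Lyapunov's condition for $\tilde y_i=y_i/(\nu\sqrt m)$, $i\le\rho m$. By the invariance principle, $\sum_{i\le mt}\tilde y_i$ converges in law to $X_t$ on $[0,\rho]$. Moreover $\max_i|\tilde y_i|\to0$ and $\sum_{i\le mt}\tilde y_i^2\to t$ uniformly, in probability. So $(Z_{\lfloor mt\rfloor})_{1\le t\le\rho}$ converges to its Brownian version.

Generate $\chi$ from an independent uniform variable. Then $L,B,\Delta$ are bounded functions of this variable and the path. They are almost surely continuous at the limit, since Brownian motion crosses the boundary immediately after reaching it and $\tau\ne\rho$ almost surely. This proves the claim about $L$.

Let $\Phi$ be the conditional mean of $\Delta-B$ given the unordered draws. Then $\E H^2\le\E\Phi^2+(r+2)^2/\Lambda$, so it remains to show that $\Phi\to0$ in probability. We use \cite[Theorem 24.1]{Bil68}: if an array of numbers has sum $0$, sum of squares $1$, and maximal modulus tending to $0$, then its partial sums in uniformly random order converge to a Brownian bridge.

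Consider deterministic arrays with $\sum\tilde y_i\to z$, $\sum\tilde y_i^2\to\rho$ and $\max|\tilde y_i|\to0$. In random order, their partial sums converge to a Brownian bridge from $0$ to $z$ on $[0,\rho]$. Their partial sums of squares converge uniformly to $t$, because they are monotone and have variance $O(\max\tilde y_i^2)$. Hence $\Phi\to\E[\Delta-B\mid X_\rho=z]$ for almost every $z$. This conditional mean does not depend on the drift. By Lemma~\ref{lem:brownian} its integral against $\mathcal N(u\rho,\rho)$ is zero for every $u$, so it vanishes almost everywhere by completeness of the Gaussian location family. For the random arrays, $\sum\tilde y_i$ has a Gaussian limit and the other two conditions hold in probability. The extended continuous mapping theorem gives $\Phi\to0$ in probability.
\end{proof}

\begin{lemma}\label{lem:screen}
Fix a child $s'$ and put $v=|\theta(s')|/h_{j-1}$. Then $\E W=1$, $\E W^2\le C(1+v)^{5/3}$ and $\E W^3\le C(1+v)^{10/3}$. If $v\le A/2$, then $\E W^2\le1+C/A^2$. The expected number of draws in the loop of Algorithm~\ref{alg:level}, plus $m\bP(W>0)$, is at most $Cm(1+v/A)^{-4/3}$.
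\end{lemma}
\begin{proof}
Let $p_i$ be the probability of a flag at stage $i$. The stages are independent, so
\[
\E W^q=\prod_i\big(1+(32^{q-1}-1)p_i\big).
\]
The average at stage $i$ has mean squared error at most $2\cdot16^ih_{j-1}^2$. Put $\delta_i=8\cdot4^{-i}/A^2$. By Chebyshev's inequality, $p_i\le\delta_i$ if $v\le A8^i/2$, and $1-p_i\le\delta_i$ if $v\ge2A8^i$. No stage has $v>A8^i/2$ when $v\le A/2$, and at most $1+\log_8(2v/A)$ stages do otherwise. As $\sum\delta_i\le C/A^2$ and $32=8^{5/3}$, the moment bounds follow.

The last claim is immediate for $v<2A$. Otherwise let $i_*=\lfloor\log_8(v/(2A))\rfloor$. Since $v\le2b\sqrt m$, we have $i_*\le\log_{16}m$. A stage $i\le i_*$ is survived with probability at most $(1+32\delta_i)/32$. Thus stage $i<i_*$ is reached with probability at most $C32^{i-i_*}$, and $\bP(W>0)\le C32^{-i_*}$. The expected number of draws is at most
\[
\sum_{i\ge i_*}16^{-i}m+C\sum_{i<i_*}16^{-i}m\,32^{i-i_*}\le Cm16^{-i_*}\le Cm(v/A)^{-4/3}.\qedhere
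\]
\end{proof}

We can now average over the child.

\begin{proposition}\label{prop:level}
For every $\eta>0$ there are $r,\Lambda,C_*$, depending only on $\eta$ and $b$, with the following property. Let $j\ge1$ and $x=h_{j-1}$. Suppose the children of a node have samplers of levels $j-1$ and $j$ with cost at most $\kappa^2$, where $\kappa\ge1$. Then, for a fresh child $s'$,
\begin{enumerate}
\item[(a)] $\E[G_j\mid s']=P_j(s')-P_{j-1}(s')$ and $\E|P_j(s')-\sign\theta(s')|\le CMh_j$;
\item[(b)] $\E G_j^2\le(1+\eta)\gamma^2F_\gamma^{-1}Mx\log r$ and $\E|G_j|^3\le C_*Mh_j$;
\item[(c)] drawing $s'$ and computing $G_j$ takes at most $(1+\eta)F_\gamma Mx^{-1}\kappa^2\log r$ calls in expectation.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $v=|\theta(s')|/x$. By \eqref{eq:margin}, every nonincreasing $f\ge0$ satisfies
\begin{equation}\label{eq:integrate}
\E f(v)\le Mx\int_0^\infty f .
\end{equation}

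(a) Given $s'$, the draws are exchangeable, so $H$ has the same mean as $\Delta-B$. Also $\E[W\mid s']=1$. Hence $\E[G_j\mid s']=\E[\Delta+S\mid s']=P_j(s')-P_{j-1}(s')$. If $|\theta(s')|\ge2h_j$, the mean of the draws has the sign of $\theta(s')$ and at least half its size. Lemma~\ref{lem:draws}(a) then gives $|P_j(s')-\sign\theta(s')|\le C(1+|\theta(s')|/h_j)^{-6}$, a bound that is trivial for the other children. Now apply \eqref{eq:integrate}.

(b) The variables $L,B,\Delta,S$ vanish when $Z_m,Z_{\rho m},Z_m'$ all lie beyond $\gamma$ on the side of $\theta(s')$. As in (a), this fails with conditional probability at most $C(1+v)^{-6}$. Using Jensen's inequality for $H$, we get
\begin{equation}\label{eq:tails}
\E[S^2\mid s']\le C(1+v)^{-6},\qquad \E[L+H^2\mid s']\le C\rho(1+v)^{-6}.
\end{equation}
In the same way, the conditional third absolute moment of $B+S+\rho\iota H$ is at most $(1+v)^{-6}$ times a constant depending on $r$. Since $6-10/3>1$, Lemma~\ref{lem:screen} and \eqref{eq:integrate} give the bound on $\E|G_j|^3$. They also give $\E[W^2S^2]\le CMx$.

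Let $u$ be as in Lemma~\ref{lem:draws}(b), so that
\[
(v-1/r)_+/\sqrt{1+1/r}\le|u|\le(v+1)\sqrt r .
\]
Fix $r$. By \eqref{eq:integrate}, \eqref{eq:tails} and Lemma~\ref{lem:screen}, children with $v>v_0$ contribute at most $C\rho^2v_0^{-10/3}Mx$ to $\E[W^2L]$ and to $\rho\E[W^2H^2]$. Choose $v_0$ to make this at most $Mx/2$. The other children have probability at most $Mxv_0$, and $u$ is bounded on them. Lemmas~\ref{lem:brownian} and~\ref{lem:draws}(b) therefore show that, for $\Lambda$ large in terms of $r$,
\[
\E[W^2L]\le F_\gamma\E[W^2w(u)]+Mx,\qquad \rho\,\E[W^2H^2]\le Mx.
\]
By \eqref{eq:integrate},
\[
\E w(u)\le Mx\Big(2+\sqrt{1+1/r}\int_0^\infty w\Big)\le Mx(\log r+C).
\]
For $v\le A/2$ we have $\E[W^2\mid s']\le1+C/\log r$. For $v>A/2$ we have $w(u)\le C(1+v)^{-6}$. It follows that
\begin{equation}\label{eq:WL}
\E[W^2L]\le Mx(F_\gamma\log r+C).
\end{equation}
Using \eqref{eq:BL} and $(y+z)^2\le(1+1/A)y^2+(1+A)z^2$, we conclude that
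\begin{align*}
\E G_j^2&\le(1+1/A)(\gamma/F_\gamma)^2\E[W^2L]+2(1+A)\,\E[W^2(S^2+\rho H^2)]\\
&\le Mx\big(\gamma^2F_\gamma^{-1}\log r+CA\big).
\end{align*}
Since $A=\sqrt{\log r}$, this proves (b) for large $r$.

(c) The expected number of draws after the loop is at most $3m\bP(W>0)+m\E L$. We have $\E L\le\E[W^2L]$ because $\E[W^2\mid s']\ge1$. By Lemma~\ref{lem:screen}, \eqref{eq:integrate} and \eqref{eq:WL}, the expected total number of draws is at most $mMx(F_\gamma\log r+CA)$. Whether a draw is taken depends only on the past, so the expected number of calls is at most $\kappa^2$ times this. The call producing $s'$ is absorbed by counting the first draw of the loop twice. As $mx=1/x$, (c) follows for large $r$.
\end{proof}

\begin{proposition}\label{prop:step}
Let $\eta\in(0,1/2]$, take $r,\Lambda$ from Proposition~\ref{prop:level}, and put $\beta=(1+\eta)^2\gamma\alpha M\log r$. There are an integer $k\ge1$ and $C_0\ge1$, depending on $\eta,b,M$ but not on $\alpha$ or the depth, with the following property. If depth $d$ has level-$j$ samplers of cost at most $\kappa_j^2$, where $1\le\kappa_0\le\kappa_1\le\cdots$, then depth $d+1$ has level-$j$ samplers of cost at most $(\kappa_j')^2$, where
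\begin{equation}\label{eq:uprec}
\kappa_j'=C_0+C_0\sqrt\alpha\,\kappa_{j+k}+\beta\sum_{i=1}^{j+k}\kappa_i .
\end{equation}
\end{proposition}
\begin{proof}
Run Algorithm~\ref{alg:frame} with $J=j+k$. For $1\le i\le J$, Proposition~\ref{prop:level} bounds the second moment and the cost of $X_i$ by
\[
e_i=(1+\eta)\alpha^2\gamma^2F_\gamma^{-1}Mh_{i-1}\log r,\qquad c_i=(1+\eta)F_\gamma Mh_{i-1}^{-1}\kappa_i^2\log r .
\]
Let $\Sigma=\sum_{i=1}^J\sqrt{e_ic_i}=(1+\eta)\gamma\alpha M\log r\sum_{i=1}^J\kappa_i$. With a large constant $C_1\ge b$, choose
\begin{equation}\label{eq:rates}
n_{-1}=C_1,\qquad n_0=C_1\alpha,\qquad n_i=(1+\eta)\Sigma\sqrt{e_i/c_i}+C_1\alpha h_J^{1/4}h_i^{3/4}.
\end{equation}

The output is compound Poisson. For large $C_1$ its variance is at most
\[
\sum_i\frac{\E X_i^2}{n_i}\le\frac{b^2+b}{C_1}+\frac1{1+\eta}\le1 .
\]
Its jumps are at most $1/(\Lambda h_j)$ in modulus. The inequality $e^y-1-y\le y^2$ for $|y|\le1$ thus gives the third condition in \eqref{eq:sampler}.

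Without clipping, the mean would be $\E[R+VP_J(s')]$. This is within $C\alpha Mh_J\le h_j/2$ of $\theta(s)$ once $r^k\ge2CbM$. The variables $X_{-1}$ and $X_0$ are never clipped. For $i\ge1$, clipping changes the mean by at most
\[
\E|X_i|^3\Big(\frac{\Lambda h_j}{n_i}\Big)^2\le\frac{C_*bM\Lambda^2r^k}{C_1^2}\,h_j\Big(\frac{h_J}{h_i}\Big)^{1/2}.
\]
These terms sum to at most $h_j/2$ for large $C_1$. So the output is a level-$j$ sampler.

The terms $i=-1,0$ cost at most $C_1+C_1\alpha(1+h_0^{-2}\kappa_0^2)$. The other terms cost at most
\[
\sum_{i=1}^Jn_ic_i\le(1+\eta)\Sigma^2+2C_1\alpha F_\gamma M\kappa_J^2\log r\sum_{i=1}^J(h_J/h_i)^{1/4}.
\]
The last sum is at most $C$. Adding the costs and taking square roots gives \eqref{eq:uprec}.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Start from $\kappa_{0,j}=1$ at the leaves and define $\kappa_{d,j}$ by iterating \eqref{eq:uprec}. These sequences are nondecreasing in $j$. By induction on $d$,
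\[
\kappa_{d,j}=\frac{(\beta j)^d}{d!}+O(j^{d-1})\qquad(j\to\infty).
\]
The target accuracy in the rescaled units is $\eps'=\eps/\sigma$. Take the least $j$ with $h_j\le\eta\eps'$, so that $j=\log(1/\eps)/\log r+O(1)$. Average $\lceil(1+\eta)/\eps'^2\rceil$ outputs of the level-$j$ sampler at the root. The mean squared error is at most $\eps'^2(\eta^2+1/(1+\eta))\le\eps'^2$. The expected number of calls is at most
\begin{equation}\label{eq:total}
\big\lceil(1+\eta)\sigma^2/\eps^2\big\rceil\,\kappa_{D,j}^2=\big((1+\eta)^{4D+1}+o(1)\big)\frac{\sigma^2}{\eps^2}\left(\frac{(\gamma\alpha M\log(1/\eps))^D}{D!}\right)^2 .
\end{equation}
Starting from a smaller $\eta$ gives the theorem.
\end{proof}

\paragraph{Proof of the upper bound in Theorem \ref{thm:exponent}}
\begin{proof}
Let $z=1+(1+\eta)\beta$. Substituting $\kappa_j=K_0z^j$ in \eqref{eq:uprec} gives
\[
\kappa_j'\le C_0+K_0z^j\Big(C_0\sqrt\alpha\,z^k+\frac{z^{k+1}}{1+\eta}\Big).
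\]
As $\alpha\to0$, the bracket tends to $1/(1+\eta)$, because $r,k,C_0$ do not depend on $\alpha$. So for small $\alpha$ and large $K_0$ we have $\kappa_j'\le K_0z^j$. By induction, every depth has level-$j$ samplers of cost at most $K_0^2z^{2j}$. Using this cost in the left side of \eqref{eq:total} gives
\[
p_+\le2+\frac{2\log z}{\log r}\le2+2(1+\eta)^3\gamma\alpha M .
\]
Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:dichotomy}}
From here on we use the original units.
\begin{proof}
(i) Choose $z\in(1,2]$ and $c>0$ with $2\alpha Mz+2c\le1$. In this part, constants $C$ depend only on $\alpha$ and $M$. Call a routine \emph{$\eps$-reliable} if its error exceeds $\eps$ with probability at most $1/4$. We show by induction on the depth that for every $\eps>0$ there is an $\eps$-reliable routine of cost at most $K_0\eps^{-p}$, where $p\ge3$ and $K_0$ are chosen below. For $\eps\ge2$, output $0$. At a leaf, average $\lceil4/\eps^2\rceil$ calls.

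Let $\eps<2$ and $\eps_i=z^i\eps$, and let $J$ be the first index with $\eps_J\ge2$. Given a child $s'$, run stages $i=J,\dots,1$. Stage $i$ takes the median $\hat\theta_i$ of $O(i)$ fresh runs of the $\eps_i$-reliable routine. Its error exceeds $\eps_i$ with probability at most $\delta z^{-2i}$, where $\delta\le1/4$ is a constant fixed below. Stop as soon as $|\hat\theta_i|>\eps_i$. Let $U_l$ be the sign of the last estimate computed when the procedure is cut off after stage $l$, and put $U_{J+1}=0$.

Let $q_i$ be the probability of reaching stage $i$. Passing stage $i+1$ requires either $|\theta(s')|\le2\eps_{i+1}$ or an inaccurate estimate there. So $q_i\le2M\eps_{i+1}+q_{i+1}/4$, and downward induction gives $q_i\le8M\eps_i$. If all computed estimates are accurate and $|\theta(s')|>\eps_1$, then $U_1=\sign\theta(s')$. Hence, for small enough $\delta$,
\[
\big|\E[R+VU_1]-\theta(s)\big|\le2\alpha\Big(Mz\eps+\sum_{i\ge1}8M\eps_i\,\delta z^{-2i}\Big)\le(1-c)\eps .
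\]

The difference $U_l-U_{l+1}$ vanishes unless stage $l$ is reached, so its second moment is at most $32M\eps_l$. Average $R$ over $\lceil C/\eps^2\rceil$ calls. For each $l\le J$, average $V(U_l-U_{l+1})$ over $\lceil Cl^2\eps_l/\eps^2\rceil$ fresh children, running only stages $J,\dots,l$. The sum of these averages has mean $\E[R+VU_1]$ and, for large $C$, variance at most $c^2\eps^2/4$. It is therefore $\eps$-reliable.

The calls at $s$ itself number at most $C\eps^{-3}$. The expected number of executions of stage $i$ is at most $q_i\sum_{l\le i}Cl^2z^l/\eps\le Ci^2z^{2i}$. The total cost is thus at most
\[
C\eps^{-3}+CK_0\eps^{-p}\sum_{i\ge1}i^3z^{(2-p)i}.
\]
Choose $p$ so that the second term is at most $K_0\eps^{-p}/2$, and then choose $K_0$ large. This closes the induction. Finally, the median of $O(\log(2/\eps))$ runs at accuracy $\eps/2$, clipped to $[-2,2]$, has root mean squared error at most $\eps$. Increasing $p$ by one absorbs the logarithm.

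(ii) Every depth has \emph{constant nodes} of value $\pm1$. At depth $0$ take $R=\pm1$. At positive depth take $R=\pm(1-\alpha)$, $V=\alpha$ and a constant child of the same sign. They satisfy \eqref{eq:margin} because $M\ge1$.

Let $\delta_d=8\eps(2\alpha M)^{d-D}$ for $0\le d\le D$. For $|x|\le\delta_d/2$ we define nodes $s_d^\pm(x)$ of value $x\pm\delta_d/2$. A leaf has payoffs in $\{-\sigma,\sigma\}$ with this mean. For $d\ge1$, a call returns $R=x$. With probability $M\delta_{d-1}$ it returns $V=\alpha$ and the child $s_{d-1}^\pm(x')$, where $x'$ is uniform on $[-\delta_{d-1}/2,\delta_{d-1}/2]$. Otherwise it returns $V=0$ and a constant child of value $1$. Condition \eqref{eq:margin} holds, and the value is $x\pm\alpha M\delta_{d-1}=x\pm\delta_d/2$.

Reveal all offsets $x'$ to the algorithm. The roots $s_D^\pm(0)$ have values $\pm4\eps$, so an algorithm with root mean squared error $\eps$ gets the sign wrong with probability at most $1/16$. Its two transcript laws therefore have total variation distance at least $7/8$. They agree until a leaf is called, which takes more than $D$ calls. This gives the first bound. By Pinsker's inequality, their Kullback--Leibler divergence is at least $1$. Only calls at nonconstant leaves contribute to it. Each contributes at most $2\delta_0^2/\sigma^2$, since these leaves have means at most $\sigma/2$ in modulus. This gives the second bound.
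\end{proof}

\paragraph{Lower bound}
We will perturb the density of the children's values by a multiple of $1/x$. The following deterministic lemma limits what a nearly Gaussian likelihood can reveal about this perturbation.

\begin{lemma}\label{lem:posterior}
For every $\eta\in(0,1)$, the following holds for all sufficiently large $K$. Let $x_0>0$ and $x_1\ge K^2x_0$. Let $\ell\in C^2[-x_1,x_1]$ satisfy $Q\le-\ell''\le(1+8/K)Q$ for some $Q\ge0$. Write $\langle\cdot\rangle$ for the average under the density proportional to $e^\ell$ on $\{x_0\le|x|\le x_1\}$, and let $g(x)=x^{-1}\one\{Kx_0\le|x|\le x_1/K\}$. Then
\[
\langle g\rangle^2\le(1+\eta)\gamma^{-2}Q+\eta\langle(\ell')^2\rangle .
\]
\end{lemma}
\begin{proof}
Suppose the inequality fails along a sequence with $K\to\infty$. Then $\ell$ is not constant. Both sides scale in the same way under a change of scale in $x$, so we may assume $Q+\langle(\ell')^2\rangle=1$. We may also assume $\ell(0)=0$ and $K\ge8$, so that $|\ell''|\le2$. As $\gamma^2<2$, failure implies $\langle g\rangle^2>\eta$. Since $|g|\le1/(Kx_0)$, it follows that $x_0\to0$.

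Put $t=\ell'(0)$ and $f(x)=x^{-1}\tanh\big((\ell(x)-\ell(-x))/2\big)$. Pairing $x$ with $-x$ gives
\[
\langle g\rangle=\big\langle f\,\one\{Kx_0\le|x|\le x_1/K\}\big\rangle,\qquad |f(x)|\le\min\{|t|+|x|,\,1/|x|\}\le|t|+1 .
\]
Pass to a subsequence along which $t$, $Q$ and $x_1$ converge in the extended real line. There are four cases.
\begin{itemize}
\item $|t|\to\infty$. On $\{|x|\le|t|/4\}$ we have $|\ell'|\ge|t|/2$, so this set has mass at most $4/t^2$. Thus $|\langle g\rangle|\le4(|t|+1)/t^2+4/|t|\to0$.
\item $t$ and $x_1$ are bounded. Then $\ell$ is bounded, the set $\{|x|\le x_1/K\}$ has mass $O(1/K)$, and $\langle g\rangle\to0$.
\item $t$ is bounded, $x_1\to\infty$ and $Q\to0$. Then $\ell$ converges locally uniformly to a linear function, so the normalizing constant diverges. Every bounded set has vanishing mass, and $\langle g\rangle\to0$.
\item $t$ is bounded, $x_1\to\infty$ and $Q\to q>0$. Let $z=\lim|t|/\sqrt q$. We have $\ell(x)\le tx-Qx^2/2$, and the difference tends to zero pointwise. Dominated convergence gives
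\[
\limsup|\langle g\rangle|\le\lim\langle|f|\rangle=\sqrt q\,e^{-z^2/2}\int_0^\infty\frac{2\sinh(zy)}{y}\varphi(y)\,dy=\sqrt q\,e^{-z^2/2}F(z).
\]
The last identity follows by differentiating the integral in $z$. The function $e^{-z^2/2}F(z)$ has derivative $e^{-z^2/2}a(z)$, so its maximum is $e^{-\gamma^2/2}F_\gamma=1/\gamma$. Thus $\limsup\langle g\rangle^2\le q/\gamma^2$.
\end{itemize}
Each case contradicts the assumed failure.
\end{proof}

We now prove Theorem~\ref{thm:lower} and the lower bounds in Theorem~\ref{thm:exponent}. Fix $\eta\in(0,1/8)$. Take $K\ge1/\eta$ large enough for Lemma~\ref{lem:posterior} and for
\begin{equation}\label{eq:K}
\Big(\frac{K}{K-1}\Big)^2\,\frac{K+1}{K-1}\,(1+3\eta)\le1+4\eta .
\end{equation}
Then take $r$ with $\log(r/K^2)\ge(1-\eta)\log r\ge2$. For the rest of the paper,
\[
h_j=r^{-j},\qquad\beta=(1-4\eta)\gamma\alpha M\log r,
\]
$j_0$ is an index with $h_{j_0}\le\min\{\sigma/K,1/M\}$, and $k$ is the least positive integer with $r^{1-k}\le\alpha M$.

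\medskip\noindent\textbf{Step 1: Hard families.}
A \emph{family of range $h$} is a collection $(s_\lambda)_{|\lambda|\le h}$ of nodes of one depth such that $\theta(s_\lambda)=\lambda$ and a call at $s_\lambda$ has law $(1+\lambda g)\pi$. Here $\pi$ is a fixed distribution, $\int g\,d\pi=0$, and $|g|\le1/(Kh)$. In all our instances, a call at any node reveals a mark from a finite set. The mark includes the payoffs and may include extra information, which can only help the algorithm.

A \emph{strategy} is a possibly randomized rule that makes a bounded random number $N$ of calls at a node and its descendants. Different calls at $s_\lambda$ start independent subtrees. Up to a term that does not depend on $\lambda$, the log-likelihood of a transcript is therefore
\begin{equation}\label{eq:lik}
\ell(\lambda)=\sum_i\log(1+\lambda m_i).
\end{equation}
The sum runs over the calls at $s_\lambda$, and $m_i$ is the posterior mean of $g$ under the prior $\pi$, given the marks seen in the $i$-th call and below it. Since $|\lambda m_i|\le1/K$,
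\begin{equation}\label{eq:curv}
\Big(\frac K{K+1}\Big)^2\sum_im_i^2\le-\ell''(\lambda)\le\Big(\frac K{K-1}\Big)^2\sum_im_i^2 .
\end{equation}
As $((K+1)/(K-1))^2\le1+8/K$, the curvature assumption of Lemma~\ref{lem:posterior} holds on every transcript.

There are finitely many transcripts and their probabilities sum to one. Differentiating this sum twice shows that the Fisher information satisfies
\[
I(\lambda)=\E_\lambda[\ell'(\lambda)^2]=\E_\lambda[-\ell''(\lambda)].
\]
Call the family \emph{$\kappa$-hard} if $I(\lambda)\le\E_\lambda N/\kappa^2$ for every strategy and every $|\lambda|\le h$.

Leaves with payoffs $\pm\sigma$ form a family of range $h_j$ for each $j\ge j_0$, with $\pi$ uniform and $g=R/\sigma^2$. By \eqref{eq:curv}, it is $(1-\eta)\sigma$-hard.

\medskip\noindent\textbf{Step 2: From children to parent.}
Suppose that for each $j$ in a nonempty set $\mathcal J\subseteq\{j_0,\dots,J\}$ we have a $\kappa_j$-hard family of range $h_j$ and depth $d$. We construct a family of range $h_{J+k}$ and depth $d+1$ that is $\kappa$-hard with
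\begin{equation}\label{eq:lowrec}
\kappa=\beta\sum_{j\in\mathcal J}\kappa_j .
\end{equation}

A call returns $R=0$ and $V=\alpha$. Under $\pi$, the value $x$ of the child has density $MK/(2(K+1))$ on each set $\{h_{j+1}<|x|\le h_j\}$ with $j\in\mathcal J$. Such a child is the member of the $j$-th family with value $x$, and we say it has \emph{type} $j$. These sets have total mass at most $Mh_{j_0}\le1$. The remaining mass is split equally between the constant nodes of values $\pm1$, which form two further types. The type is revealed. Set $g=0$ on the constant nodes, and on type $j$ set
\[
g(x)=\frac{c\,\kappa_j}{x}\,\one\{Kh_{j+1}\le|x|\le h_j/K\},\qquad
\frac1c=\frac{K}{K+1}\,\alpha M\log(r/K^2)\sum_{j\in\mathcal J}\kappa_j .
\]

The function $g$ is odd and $\pi$ is symmetric. So $\int g\,d\pi=0$, and the value of the parent is $\lambda\alpha\int|g|\,d\pi=\lambda$. Since $c\kappa_j\le1/(\alpha M)$, we have $|g|\le1/(\alpha MKh_{J+1})\le1/(Kh_{J+k})$. Under $(1+\lambda g)\pi$, the child's value has density at most $M/2$ on $(-1,1)$, so \eqref{eq:margin} holds. We have thus defined a family of range $h_{J+k}$.

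Fix $\lambda$ and a strategy for the parent. Generate in advance the children for all its possible calls. Let $N_i$ be the number of calls at the $i$-th child and below it. If that child has type $j\in\mathcal J$, let $x^{(i)}$ be its value, and let $\ell_i$ be the log-likelihood of these $N_i$ calls within the $j$-th family. For a child that is never requested, put $\ell_i=0$ and $m_i=0$. Constant children also have $m_i=0$.

For type $j$, apply Lemma~\ref{lem:posterior} to $\ell_i$, with $x_0=h_{j+1}$ and $x_1=h_j$. This is allowed by \eqref{eq:curv}, and gives
\[
m_i^2\le c^2\kappa_j^2\langle\Gamma_i\rangle,\qquad\Gamma_i=(1+\eta)\gamma^{-2}(-\ell_i'')+\eta(\ell_i')^2\ge0 .
\]
Given the whole transcript, $x^{(i)}$ has density proportional to $(1+\lambda g)e^{\ell_i}$ on $\{h_{j+1}<|x|\le h_j\}$. As $|\lambda g|\le1/K$,
\[
\langle\Gamma_i\rangle\le\frac{K+1}{K-1}\,\E_\lambda\big[\Gamma_i(x^{(i)})\mid\text{transcript}\big].
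\]

Now condition only on the type $j$ and on $x^{(i)}=x$. All other subtrees are independent of this child, so they can be regarded as internal randomness. The calls at this child and below it then form a strategy for the $j$-th family, whose rule does not depend on $x$. Both $-\ell_i''(x)$ and $\ell_i'(x)^2$ have conditional mean equal to the Fisher information of this strategy, which is at most $\E_\lambda[N_i\mid j,x]/\kappa_j^2$. The factors $\kappa_j^2$ cancel. Using $\gamma^2<2$ and averaging over $j$ and $x$, we get
\[
\E_\lambda m_i^2\le\frac{K+1}{K-1}\,(1+3\eta)\,\frac{c^2}{\gamma^2}\,\E_\lambda N_i .
\]
Sum over $i$ and use $\sum_iN_i\le N$, \eqref{eq:curv} and \eqref{eq:K}. This gives $I(\lambda)\le(1+4\eta)c^2\gamma^{-2}\E_\lambda N$. Finally,
\[
\frac{\gamma}{c\sqrt{1+4\eta}}\ge(1-2\eta)(1-\eta)^2\gamma\alpha M\log r\sum_{j\in\mathcal J}\kappa_j\ge\beta\sum_{j\in\mathcal J}\kappa_j,
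\]
which proves \eqref{eq:lowrec}.

\medskip\noindent\textbf{Step 3: From information to cost.}
We use the van Trees inequality \cite{GL95} in the following form. If $\lambda$ has prior density $h^{-1}\cos^2(\pi\lambda/(2h))$ on $[-h,h]$, and the Fisher information of a smooth finite model is at most $\bar I$ there, then every estimator has Bayes mean squared error at least $(\bar I+\pi^2/h^2)^{-1}$.

Suppose an algorithm has root mean squared error at most $\eps$ and expected cost at most $n$ on a $\kappa$-hard family of range $h$. Clip its output to $[-h,h]$, and stop it with output $0$ if it attempts more than $T$ calls. This yields a strategy and adds at most $4h^2n/T$ to the mean squared error. Applying the inequality and letting $T\to\infty$ gives $\eps^{-2}\le n/\kappa^2+\pi^2/h^2$. Let $j(\eps)$ be the largest $j$ with $h_j\ge\pi\eps/\eta$, so that $j(\eps)=\log(1/\eps)/\log r+O(1)$. Then a $\kappa$-hard family of range $h_{j(\eps)}$ forces
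\begin{equation}\label{eq:vt}
n\ge(1-\eta^2)\kappa^2/\eps^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: Fixed depth.}
Start from the leaf families, with $\kappa_{0,j}=(1-\eta)\sigma$ for $j\ge j_0$. For $j\ge j_0+dk$, Step 2 gives a $\kappa_{d,j}$-hard family of depth $d$ and range $h_j$, where
\[
\kappa_{d,j}=\beta\sum_{i=j_0+(d-1)k}^{j-k}\kappa_{d-1,i}=(1-\eta)\sigma\beta^d\binom{j-j_0-dk+d}{d}.
\]
Hence
\[
\kappa_{D,j(\eps)}=(1+o(1))(1-\eta)(1-4\eta)^D\,\sigma\,\frac{(\gamma\alpha M\log(1/\eps))^D}{D!}.
\]
Since $\eta$ is arbitrary, \eqref{eq:vt} proves the bound in Theorem~\ref{thm:lower}. When $\alpha=1$, all nodes of positive depth in this construction, including the constant ones, have $R=0$ and $V=1$. This proves its last assertion.

\medskip\noindent\textbf{Step 5: Unbounded depth.}
The depth of a family can be increased by turning each leaf into a node with the same payoff $R$, with $V=0$, and with a constant child of value $1$. This changes neither the values nor the hardness. So Step 2 also applies to families of different depths.

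For $j_0\le j<j_0+k$, use the leaf family, with $\kappa_j=(1-\eta)\sigma$. For $j\ge j_0+k$, Step 2 gives a $\kappa_j$-hard family of range $h_j$ and finite depth, with $\kappa_j=\beta\sum_{i=j_0}^{j-k}\kappa_i$. Thus $\kappa_j=\kappa_{j-1}+\beta\kappa_{j-k}$ for $j>j_0+k$. Let $z>1$ solve $z^k=z^{k-1}+\beta$. By induction, $\kappa_j\ge c'z^j$ for some $c'>0$. Then \eqref{eq:vt} gives
\[
p_-\ge2+\frac{2\log z}{\log r}>2 .
\]
Finally, $\beta(1+\beta)^{1-k}\le z-1\le\beta$. As $\alpha\to0$ we have $k=O(\log(1/\alpha))$, so $k\beta\to0$ and $\log z=(1+o(1))\beta$. Therefore $p_-\ge2+2(1-4\eta-o(1))\gamma\alpha M$. Letting $\eta\to0$ completes the proof of Theorem~\ref{thm:exponent}. \qed

\end{document}
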